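# One Random Initialization and Its Mirror Image Suffice for Minimax-Optimal Black-box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box optimization algorithms usually explore through posterior variances, fresh posterior samples or large ensembles. The PINN-BO algorithm of Phan-Trong et al. proposes something simpler: initialize one network at random, train it on unperturbed data, and query its optimum. We study whether one frozen random draw can explore in this way, in the kernel regime. The greedy rule alone has linear regret with positive probability, on every non-constant objective. If the same initialization is also used with the opposite sign, the regret becomes $\widetilde O(T^{(\nu+d)/(2\nu+d)})$, which is minimax optimal up to logarithmic factors. This holds in every dimension $d$ and for every smoothness $0<\nu\le2$, and the rate improves automatically on easier objectives. In contrast, ensemble sampling in linear bandits needs a number of models proportional to the dimension. The result covers Matérn kernels, ReLU kernels and Sobolev priors constrained by an elliptic PDE.

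## 1 Introduction

Black-box optimization looks for the global optimum of a function whose evaluations are noisy and expensive. A surrogate model is fitted to the data, and an acquisition rule selects the next point. For neural surrogates, the hard part is to measure uncertainty well enough to explore.

Phan-Trong, Tran, Shilton and Gupta [1] proposed PINN-BO for objectives governed by a partial differential equation (PDE). It draws the network weights once, rescales the output, fits the observed labels, and acts greedily. It never perturbs a label or redraws the initialization. The analysis treats each trained network as a posterior sample and follows the proof for Thompson sampling [2].

That step is not justified, because all queries depend on the same draw. There is also a reason to doubt that it can be repaired. In a $D$-dimensional linear bandit, ensemble sampling with at most $D/2$ frozen draws can have linear regret [3]. The effective dimension of a Matérn or ReLU kernel grows polynomially with the budget $T$, which suggests that polynomially many draws are needed.

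We show that one draw is enough. We consider the problem
$$\max_{x\in M}f(x),\qquad y_t=f(x_t)+\xi_t,$$
with gap $\Delta(x)=\max f-f(x)$ and regret $R_T=\sum_{t\le T}\Delta(x_t)$. Our contributions are as follows.

- We show that greedy optimization from one initialization has linear regret with positive probability, however much the initialization is scaled up (Proposition 4.4).
- We propose Mirror-BO, which trains from one initialization and from its negative, and maximizes the larger prediction.
- We prove that Mirror-BO attains the minimax regret up to logarithmic factors and adapts to the size of the near-optimal set (Theorem 4.7). One typical draw works for all objectives.
- We apply the theorem to Matérn kernels, wide ReLU networks and elliptic PDEs with unknown boundary conditions.

## 2 Related Works

Exploration with frozen random functions goes back to ensemble sampling [4] and randomized prior functions [5]. For linear bandits, $O(D\log T)$ models with perturbed labels give regret $\widetilde O(D^{3/2}\sqrt T)$ [3]; see [6] for smaller ensembles. Sign symmetrization and maximizing over an ensemble both appear in [7], with order $D\log T$ independent draws. For neural bandits with $K$ arms, [8] uses order $K\log T$ models with perturbed labels. NeuralGreedy [9] also perturbs the labels.

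Our acquisition function can be written as a fitted mean plus the error in predicting a fixed random function. It is therefore a form of random network distillation [10] with a single scalar output. Such errors have been related to posterior uncertainty for fixed data [11, 12]. Related bonuses have regret guarantees in linear bandits when the randomness is refreshed [13]. We know of no earlier minimax guarantee for one frozen scalar function.

For Matérn kernels the minimax exponent is $(\nu+d)/(2\nu+d)$ [14, 15, 16]. Algorithms that attain it typically use elimination or data splitting [17, 18]. The bound $\widetilde O(\gamma_T\sqrt T)$ for exact Thompson sampling [2], where $\gamma_T$ is the maximum information gain, is not sublinear when $d\ge2\nu$. Tuning the regularization of GP-UCB gives the exponent $(\nu+2d)/(2\nu+2d)$ [19]. The obstacle is that confidence intervals must widen under general adaptive designs [20]. We avoid it by proving that our algorithm generates a locally regular design.

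The bound that we obtain on local query counts is the one that the zooming algorithm [21] enforces explicitly. The view of a smoothing spline as a local smoother is due to Silverman [22]. We make it quantitative using Caccioppoli's inequality and a standard iteration over cutoffs [23]. For regression, Doumèche [24] shows that elliptic constraints can remove one dimension.

## 3 Proposed Method

Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $H$. Draw $\psi\sim\mathrm{GP}(0,k)$ once. For a scale $a$ and a fixed ridge parameter $\lambda>0$, define
$$h_t^\pm=\pm a\psi+\arg\min_{u\in H}\Big\{\sum_{i\le t}\big(y_i\mp a\psi(x_i)-u(x_i)\big)^2+\lambda\|u\|_H^2\Big\}.$$
For a linearized network $\langle\phi(x),\theta\rangle$ with $\theta_0\sim N(0,I)$, this is least-squares training with the penalty $\lambda\|\theta\mp a\theta_0\|^2$. In this model, the rule of [1] is to maximize $h_t^+$ with a time-dependent scale.

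> **Algorithm 1: Mirror-BO**
>
> **Input:** kernel $k$, budget $T$, scale $a$, ridge parameter $\lambda$.
>
> 1. Draw $\psi\sim\mathrm{GP}(0,k)$.
> 2. For $t=0,\dots,T-1$:
>    - Fit $h_t^+$ and $h_t^-$ to the observed data.
>    - Choose $x_{t+1}$ maximizing $\max(h_t^+,h_t^-)$ to within $T^{-1/2}$.
>    - Observe $y_{t+1}$.

Let $\mu_t$ be the kernel ridge fit to the labels $y_i$. Let $r_t$ be $\psi$ minus the kernel ridge fit to the values $\psi(x_i)$. By linearity,
$$h_t^\pm=\mu_t\pm ar_t,\qquad \max(h_t^+,h_t^-)=\mu_t+a|r_t|.$$
This is not an upper confidence bound. The residual $r_t$ changes sign and may vanish at the optimum.

## 4 Theoretical Analysis

We first state the assumptions, then two lemmas, then the regret bound. Full proofs are in the Appendix.

Let $M$ be a compact smooth Riemannian manifold without boundary, of dimension $d\ge1$. Section 5 treats cubes and PDE domains. Write $|x-y|$ for the geodesic distance truncated at $1$, and $\mathbb B(x,\rho)$ for closed balls. Fix $0<\nu\le2$ and put $s=\nu+d/2$.

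**Definition 4.1.** The kernel $k$ is *admissible with smoothness $\nu$* if $H=H^s(M)$ with an equivalent norm, and $\langle u,v\rangle_H=\int_M v\,Lu$ for an elliptic pseudodifferential operator $L$ of order $2s$ and type $(1,0)$.

The Matérn kernel, for which $L=(1-\nabla^2)^s$, is the basic example.

**Assumption 4.2.** Each $\xi_t$ is $\sigma$-sub-Gaussian, with $\sigma>0$, conditionally on $\psi$, the past and $x_t$.

**Assumption 4.3.** $\|f\|_{\mathcal C^\nu}\le B$. Here $\mathcal C^\nu$ is the Hölder–Zygmund space $B^\nu_{\infty,\infty}$ for $\nu<2$, and $\mathcal C^2=C^2$.

For $\nu<2$ we have $H^s\subset\mathcal C^\nu$, so this is weaker than a bound on the RKHS norm.

**Proposition 4.4 (one sign fails).** Let $k$ be admissible with $k(x,x)$ constant, let $f$ be continuous and non-constant, and let Assumption 4.2 hold. Suppose that $x_{t+1}$ maximizes $h_t^+$, computed with arbitrary scales $a_t\ge1$. There is $c>0$, independent of the scales, such that
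$$\mathbb P(R_T\ge cT\text{ for all }T)\ge c.$$

From now on, $k$ is admissible and both assumptions hold. The constants $C,c$ depend only on $M,k,\lambda$. For $\delta\in(0,1)$ and $T\ge3$, set
$$\ell=C_0(1+B+\sigma)\log^2(T/\delta),\qquad p=10+\frac{3d}{2\nu}.$$
The constant $C_0$ also depends only on $M,k,\lambda$. It is chosen last and sufficiently large. We assume $T\ge\ell$, since otherwise the regret bound below is trivial.

Fix $\rho_0<1/4$ such that $4\rho_0$ is less than the injectivity radius. Put $\rho_{\min}=T^{-5/\nu}$, and let
$$n_t(x,\rho)=\#\{i\le t:x_i\in\mathbb B(x,\rho)\},\qquad e_t=\mu_t-f.$$
Appendix A.3 defines an event $\mathcal E$ of probability at least $1-\delta$. The next two lemmas hold on $\mathcal E$, for every query rule, all $t\le T$ and all $x\in M$.

**Lemma 4.5 (few queries force a large residual).** If $\rho_{\min}\le\rho\le\rho_0$ and $n_t(x,\rho)\le2\rho^{-2\nu}$, then some $y\in M$ satisfies
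$$|r_t(y)|\ge\ell^{-1}(\rho+|x-y|)^\nu.$$

**Lemma 4.6 (many queries give a local contraction).** There is a constant $K\ge1$ with the following property. Suppose that $\rho\ge\rho_{\min}$, $R=K\rho\le\rho_0$ and $n_t(x,\rho)\ge\rho^{-2\nu}$. Put $N=R^{2\nu}n_t(x,4R)$. Then, for $u=e_t$ and for $u=r_t$,
$$|u(x)|\le\frac1{40}\max_y\frac{|u(y)|}{(1+|x-y|/R)^\nu}+C\ell R^\nu\sqrt N .$$

Lemma 4.5 explains why one draw suffices. A rough Gaussian function has a sizeable component at every location and scale. The fit cannot reproduce that component without enough queries nearby, whatever is queried elsewhere.

**Theorem 4.7.** Run Mirror-BO with $a\ge\ell^p$, and put $A=a\ell^2$. With probability at least $1-\delta$, the following statements hold.

1. The residual certifies each query: $\Delta(x_{t+1})\le4a|r_t(x_{t+1})|$ for all $t<T$.
2. For every $x$ with $\Delta(x)>0$,
$$n_T\big(x,(\Delta(x)/A)^{1/\nu}\big)\le 2A^2/\Delta(x)^2 .$$
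3. Suppose that, for every $\eta>0$, the set $\{\Delta\le2\eta\}$ is covered by at most $Z\max(1,\eta^{-z})$ balls of radius $\eta^{1/\nu}$, where $Z\ge1$ and $z\ge0$. Then
$$R_T\le CZA^{2+d/\nu}\,T^{(z+1)/(z+2)}.$$

One can always take $z=d/\nu$ and $Z=C$. With $a=\ell^p$ this gives
$$R_T=\widetilde O\big(T^{(\nu+d)/(2\nu+d)}\big).\tag{1}$$

**Proof sketch for Theorem 4.7.** We maintain upper and lower bounds on the local query counts. By Lemma 4.6, these make the estimation error negligible. Lemma 4.5 then shows that the maximum of the acquisition function exceeds $\max f$, and restores the lower bounds when this excess shrinks. Finally, Lemma 4.6 shows that the next query cannot fall in a ball that has reached its upper bound.

**Remark 4.8.** Under Gaussian noise, no algorithm improves the exponent in (1) [14, 15]. The construction in [15] uses compactly supported smooth bumps, so it applies in a chart of $M$. For $\nu=2$ and finitely many nondegenerate global maxima, we have $z=0$. The regret is then $\widetilde O(\sqrt T)$ in every dimension, with no change to the algorithm.

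**Remark 4.9.** The conditions that $\mathcal E$ places on $\psi$ involve neither $f$ nor the queries. The objective may even be chosen after $\psi$ is revealed.

## 5 Applications

In each case we take $a=\ell^p$.

### 5.1 Matérn Objectives on a Cube

Define $\pi:\mathbb R^d/\mathbb Z^d\to[0,1]^d$ by $\pi(x)_j=(1+\cos2\pi x_j)/2$.

**Corollary 5.1.** Let $f$ lie in a ball of the Matérn-$\nu$ RKHS on $[0,1]^d$, with $0<\nu<2$. Mirror-BO, applied to $f\circ\pi$ with the periodic Matérn kernel, satisfies (1) with probability at least $1-\delta$.

### 5.2 Wide ReLU Networks

On the sphere $\mathbb S^d$, consider $m^{-1/2}\sum_{j\le m}\theta_j(w_j\cdot x+b_j)_+$ with standard Gaussian parameters. With $\cos\vartheta=(1+x\cdot y)/2$, its limiting output-layer kernel and its neural tangent kernel are
$$k_{\rm out}=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi},\qquad k_{\rm NTK}=k_{\rm out}+\frac{(\pi-\vartheta)\cos\vartheta}{\pi}.$$

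**Corollary 5.2.** Proposition 4.4 and Theorem 4.7 apply to $k_{\rm out}$ with $\nu=3/2$, and to $k_{\rm NTK}$ with $\nu=1/2$. Moreover, consider the finite network whose output layer is trained with the penalties $\lambda\|\theta\mp a\theta_0\|^2$, with exact maximization. For all $m\ge m_0(d,\lambda,B,\sigma,T,\delta)$, it satisfies (1) with $\nu=3/2$, with probability at least $1-2\delta$.

For $k_{\rm NTK}$, the draw $\psi$ must have covariance $k_{\rm NTK}$, as assumed in [1]. A construction of such a draw is given in [25].

### 5.3 Elliptic PDEs with Unknown Boundary Conditions

Let $\Omega\subset\mathbb R^{d+1}$ be a smooth bounded domain. Let $\mathcal N=\sum a_{ij}\partial_i\partial_j+\sum b_i\partial_i$ be uniformly elliptic, with coefficients smooth on $\overline\Omega$. Let $\kappa$ be an integer with $\nu=\kappa-(d+1)/2\in(0,2]$. Imposing the PDE exactly on the Sobolev prior gives the RKHS $\{u\in H^\kappa(\Omega):\mathcal Nu=0\}$.

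**Corollary 5.3.** Suppose that $\mathcal Nf=0$ and $\|f\|_{\mathcal C^\nu(\overline\Omega)}\le B$. With this prior, the acquisition function always has a maximizer on $\partial\Omega$. Choosing such maximizers, Mirror-BO satisfies (1) with probability at least $1-\delta$.

For the planar steady-state temperature problem considered in [1], taking $\kappa=2$ gives $\widetilde O(T^{2/3})$ on smooth domains. Without the PDE, the minimax rate for the same smoothness is $T^{3/4}$.

## 6 Conclusion

One random initialization contains enough randomness for minimax-optimal exploration, provided that it is used with both signs. No posterior variance, resampling or label perturbation is needed.

The logarithmic powers in our bound are large, and we make no claim about practical tuning. The proof uses $\nu\le2$ in the gap inequality (2) below. It does not cover smoother kernels, feature learning, or PDEs known only through finitely many noisy observations.

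## References

1. D. Phan-Trong, H. T. Tran, A. Shilton, S. Gupta. PINN-BO: A black-box optimization algorithm using physics-informed neural networks. arXiv:2402.03243.
2. S. R. Chowdhury, A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.
3. D. Janz, A. Akhavan, C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026.
4. X. Lu, B. Van Roy. Ensemble sampling. NeurIPS, 2017.
5. I. Osband, J. Aslanides, A. Cassirer. Randomized prior functions for deep reinforcement learning. NeurIPS, 2018.
6. T. Hwang, M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954.
7. D. Janz, A. Litvak, C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. arXiv:2311.08376.
8. J. Sun, W. Wang, P. Xu. Provable anytime ensemble sampling algorithms in nonlinear contextual bandits. arXiv:2510.10730.
9. B. Paria et al. Be greedy: a simple algorithm for blackbox optimization using neural networks. ICML workshop, 2022.
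10. Y. Burda, H. Edwards, A. Storkey, O. Klimov. Exploration by random network distillation. ICLR, 2019.
11. K. Ciosek et al. Conservative uncertainty estimation by fitting prior networks. ICLR, 2020.
12. M. Zanger et al. On the equivalence of random network distillation, deep ensembles, and Bayesian inference. arXiv:2602.19964.
13. J. Ash et al. Anti-concentrated confidence bonuses for scalable exploration. ICLR, 2022.
14. J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
15. X. Cai, J. Scarlett. On lower bounds for standard and robust Gaussian process bandit optimization. ICML, 2021.
16. C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
17. M. Valko et al. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
18. Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
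19. J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.
20. T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
21. R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
22. B. Silverman. Spline smoothing: the equivalent variable kernel method. Ann. Statist., 1984.
23. M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton, 1983.
24. N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.
25. B. He, B. Lakshminarayanan, Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. NeurIPS, 2020.
26. M. Taylor. *Partial Differential Equations II, III*, Chapters 7 and 13. Springer, 2011.
27. L. Boutet de Monvel. Boundary problems for pseudo-differential operators. Acta Math., 1971.

## Appendix A: Proofs of Theoretical Results

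### A.1 Proof of Proposition 4.4

Put $b=\|f\|_\infty+2\sigma$. Since $H$ is dense in $C(M)$, the law of $\psi$ has full support. So, with positive probability, $\max\psi<-b$ and every maximizer of $\psi$ has gap greater than $\|\Delta\|_\infty/2$. Given $\psi$, with probability at least $1-\sum_{t\ge1}e^{-2t}>1/2$, we have $\sum_{i\le t}\xi_i>-2\sigma t$ for all $t$.

Suppose that both events occur and that $x_1=\dots=x_t$. The mean label satisfies $\bar y_t>-b$, and
$$h_t^+=a_t\psi+\frac{\bar y_t-a_t\psi(x_1)}{k(x_1,x_1)+\lambda/t}\,k(\cdot,x_1).$$
The fraction is positive, and $x_1$ maximizes $\psi$. Also, $x_1$ is the unique maximizer of $k(\cdot,x_1)$, because the diagonal is constant and $H$ separates points. Hence $x_{t+1}=x_1$. By induction, $R_T\ge T\|\Delta\|_\infty/2$ for all $T$. ∎

### A.2 Analytic Preliminaries

For $0<h\le1$, put $\|u\|_h^2=\|u\|_H^2+h^{-2s}\|u\|_{L^2}^2$. Call $w$ *$h$-smooth* if $\|\nabla^jw\|_\infty\le C_jh^{-j}$ for all $j\ge0$, with fixed constants $C_j$. Let $\beta=\min(\nu,1)/2$.

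**Lemma A.1.** Let $u,v\in H$ and let $w$ be $h$-smooth.

(a) We have $\|u\|_\infty\le Ch^\nu\|u\|_h$, $\|wu\|_h\le C\|u\|_h$, and
$$|u(x)-u(y)|\le Ch^\nu(|x-y|/h)^\beta\|u\|_h.$$

(b) For every $\eta>0$,
$$|\langle wu,v\rangle_H-\langle u,wv\rangle_H|\le\big(\eta\|u\|_H+C_\eta h^{-s}\|u\|_{L^2}\big)\|v\|_h .$$

(c) Off the diagonal, the kernel of $L$ is bounded by $C|x-y|^{-d-2s}$. If $w$ is supported in $\mathbb B(x,h)$, then
$$|Lw(y)|\le Ch^{-2s}(1+|x-y|/h)^{-d-2s}.$$

(d) There is a smooth $f_h$ with
$$\|f-f_h\|_\infty\le CBh^\nu,\qquad \|f_h\|_{C^2}\le CBh^{\nu-2},\qquad \|Lf_h\|_\infty\le CBh^{\nu-2s}.$$

*Proof.* We use the standard pseudodifferential calculus [26]. A fixed partition of unity reduces each claim to $\mathbb R^d$, where $L$ has a symbol $P(x,\zeta)\in S^{2s}_{1,0}$. The smoothing remainder satisfies all the bounds. Under the rescaling $U(X)=u(hX)$ we have $\|U\|_{H^s}\asymp h^\nu\|u\|_h$, and $w(hX)$ has uniformly bounded derivatives.

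(a) Apply the Sobolev embedding $H^s\subset C^\beta$ to $U$, and use the boundedness of smooth multipliers on $H^s$.

(b) Take $\omega\in C_c^\infty$ equal to $1$ near $0$, and split $P=P\omega(h\zeta)+P(1-\omega(h\zeta))$. The symbols $h^{2s}P\omega(h\zeta)$ are bounded in $S^0_{1,0}$. So the first part contributes at most $Ch^{-2s}\|u\|_{L^2}\|v\|_{L^2}$.

The rescaled symbols $h^{2s}P(hX,\zeta/h)(1-\omega(\zeta))$ are bounded in $S^{2s}_{1,0}$. Their commutators with $w(hX)$ are therefore uniformly bounded from $H^{s-1}$ to $H^{-s}$. So the second part contributes at most $Ch^{-2\nu}\|U\|_{H^{s-1}}\|V\|_{H^s}$, where $V(X)=v(hX)$. Now use $\|U\|_{H^{s-1}}\le\eta\|U\|_{H^s}+C_\eta\|U\|_{L^2}$ and adjust $\eta$.

(c) The first claim is the standard kernel estimate for $S^{2s}_{1,0}$. It gives the second when $|x-y|\ge2h$. Otherwise use $|Lw|\le C\int(1+|\zeta|)^{2s}|\hat w(\zeta)|\,d\zeta\le Ch^{-2s}$.

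(d) Let $f_h$ be the sum of the Littlewood–Paley blocks of $f$ with frequency $2^j\le1/h$. The $j$th block has sup norm at most $CB2^{-j\nu}$. Applying $L$, or two derivatives, multiplies this bound by at most $C2^{2sj}$, or $C2^{2j}$. Summing geometric series proves the claims, except for the $C^2$ bound when $\nu=2$. That bound holds because $f_h$ is a mollification of a $C^2$ function. ∎

For large $C_0$, the factors $CB$ in (d) are at most $\ell$, and so are $\|f\|_\infty$ and $\|\Delta\|_\infty$. We also have the gap inequality
$$\Delta(y)\le2\Delta(x)+\ell|x-y|^\nu\qquad(x,y\in M).\tag{2}$$
This is immediate if $h=|x-y|>\rho_0$. Otherwise let $y'$ be the geodesic reflection of $y$ through $x$. By (d),
$$\Delta(y)+\Delta(y')-2\Delta(x)\le4\|f-f_h\|_\infty+Ch^2\|f_h\|_{C^2}\le CBh^\nu.$$
Since $\Delta(y')\ge0$, (2) follows.

### A.3 The Event $\mathcal E$

**Lemma A.2.** With probability at least $1-\delta$, the following hold for all $x\in M$, $R\in[\rho_{\min},\rho_0]$ and $t\le T$. We call this event $\mathcal E$.

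- **(E1)** There is a smooth $\psi_R$ with $\|\psi-\psi_R\|_\infty\le\ell R^\nu$ and $\|L\psi_R\|_\infty\le\ell R^{\nu-2s}$.
- **(E2)** There are $h\in[cR\log^{-1/d}(T/\delta),R]$ and an $h$-smooth $\chi$, supported in a ball of radius $h$ inside $\mathbb B(x,R)$, with $|\int\psi L\chi|\ge ch^{-\nu}$.
- **(E3)** We have $\max_{i\le T}|\xi_i|\le\ell$. Every $v\in H$ supported in $\mathbb B(x,2R)$ satisfies
$$\Big|\sum_{i\le t}\xi_iv(x_i)\Big|\le\ell R^\nu\sqrt{n_t(x,4R)}\,\|v\|_R .$$

*Proof.* We show that each statement fails with probability at most $\delta/3$.

(E1) It suffices to treat dyadic $R$, at the cost of a constant. Write $\psi=\sum_j\gamma_j\tau_j^{-1/2}\phi_j$, where $(\tau_j,\phi_j)$ are the $L^2$-normalized eigenpairs of $L$ and the $\gamma_j$ are independent standard normals. Let $\psi_R$ keep the terms with $\tau_j\le R^{-2s}$.

Consider the Gaussian processes $\psi-\psi_R$ and $R^{2s}L\psi_R$. By the eigenfunction expansion, every $u$ in the RKHS unit ball of either process has $\|u\|_R\le\sqrt2$. By Lemma A.1(a), their standard deviations are at most $CR^\nu$, and those of their increments are at most $CR^\nu(|x-y|/R)^\beta$. Dudley's bound, Gaussian concentration and a union bound over $R$ bound both suprema by $CR^\nu\sqrt{\log(T/\delta)}$.

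(E2) There is a fixed family of at most $T^C$ balls such that each $\mathbb B(x,R)$ contains a member of radius between $R/4$ and $R/2$. In each member, place $J=\lceil C\log(T/\delta)\rceil$ disjoint balls of radius $h\asymp RJ^{-1/d}$. In the $j$th ball, take an $h$-smooth $\chi_j$ that equals $1$ within distance $h/4$ of the centre and vanishes beyond distance $h/2$.

For $u=\sum_j\alpha_j\chi_j$ we have $\|u\|_{L^2}^2\le Ch^d|\alpha|^2$. Restricting the following integral to pairs of points in the same small ball gives
$$\|u\|_{H^{1/2}}^2\ge c\iint\frac{|u(y)-u(y')|^2}{|y-y'|^{d+1}}\,dy\,dy'\ge ch^{d-1}|\alpha|^2 .$$
Since $s>1/2$, interpolation gives $\|u\|_{H^{1/2}}^{2s}\le C\|u\|_{L^2}^{2s-1}\|u\|_H$. Hence $\|u\|_H\ge ch^{-\nu}|\alpha|$.

The Gaussian vector $(\int\psi L\chi_j)_{j\le J}$ has covariance $(\langle\chi_i,\chi_j\rangle_H)\succeq ch^{-2\nu}I$. Its density is therefore at most $(Ch^\nu)^J$. For small $c'$, the probability that all coordinates lie in $[-c'h^{-\nu},c'h^{-\nu}]$ is at most $e^{-J}$. Take a union bound over the family.

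(E3) The first claim is the sub-Gaussian tail bound. For the second, fix a family of at most $T^C$ balls such that, for each $(x,R)$, some member $\mathbb B'$ has radius $R'\in[2R,3R]$ and satisfies $\mathbb B(x,2R)\subset\mathbb B'\subset\mathbb B(x,4R)$.

Work in the Hilbert space $(H,\|\cdot\|_{R'})$. Let $X_i$ represent evaluation at $x_i$ if $x_i\in\mathbb B'$, and let $X_i=0$ otherwise. The $X_i$ are predictable, and $\|X_i\|^2\le CR'^{2\nu}$. Put $S_t=\sum_{i\le t}\xi_iX_i$ and $V_t=\sum_{i\le t}X_i\otimes X_i$. Abbasi-Yadkori's self-normalized inequality (see [19]) states that, for fixed $\tau>0$, with probability at least $1-\delta'$ and for all $t$,
$$\|(\tau+V_t)^{-1/2}S_t\|^2\le\sigma^2\big(\log\det(I+V_t/\tau)+2\log(1/\delta')\big).$$
Apply it with $\tau=CnR'^{2\nu}$ for each $1\le n\le T$. When $\mathbb B'$ contains $n$ queries, $\operatorname{tr}V_t\le\tau$, so $\|S_t\|^2\le2\tau\sigma^2(1+2\log(1/\delta'))$. Take a union bound over $n$ and the family, and use $\|v\|_{R'}\le\|v\|_R$. ∎

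### A.4 Proof of Lemma 4.5

Take $\chi$ and $h$ from (E2) with $R=\rho$. Let $g=\psi-r_t$ be the ridge fit to $\psi$. Its normal equation is $\lambda\langle g,\chi\rangle_H=\sum_{i\le t}r_t(x_i)\chi(x_i)$. Therefore
$$\int\psi L\chi=\int r_tL\chi+\frac1\lambda\sum_{i\le t}r_t(x_i)\chi(x_i).$$
Put $S=\max_y|r_t(y)|(1+|x-y|/\rho)^{-\nu}$. If $x'$ is the centre of the ball supporting $\chi$, then $1+|x-y|/\rho\le2(1+|x'-y|/h)$. By Lemma A.1(c) and $2s>\nu$,
$$\Big|\int r_tL\chi\Big|\le CSh^{d-2s}=CSh^{-2\nu}.$$
The sum is bounded in absolute value by $CS\,n_t(x,\rho)\le CSh^{-2\nu}$. So (E2) gives $S\ge ch^\nu$. Since $\nu/d\le2$, this is at least $\rho^\nu/\ell$. ∎

### A.5 Proof of Lemma 4.6

Let $(\varphi,\xi_i')$ be $(f,\xi_i)$ if $u=e_t$, and $(\psi,0)$ if $u=r_t$. Let $g$ be the ridge fit to the labels $\varphi(x_i)+\xi_i'$, so that $u=\pm(g-\varphi)$. Take $\varphi_R$ from Lemma A.1(d) or (E1), and put $q=g-\varphi_R\in H$.

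Let $S$ be the maximum in the statement, and note that $N\ge1$. Define
$$Q=R^{-\nu}S+\ell\sqrt N,\qquad |v|_t^2=\sum_{i\le t}v(x_i)^2.$$
Then
$$|q(y)|\le R^\nu Q\,(1+|x-y|/R)^\nu.\tag{3}$$
The constants below do not depend on $K$.

**The equation for $q$.** For $\chi\in H$, the normal equation of $g$ reads
$$\lambda\langle q,\chi\rangle_H+\sum_{i\le t}q(x_i)\chi(x_i)=-\lambda\int\chi L\varphi_R+\sum_{i\le t}\big((\varphi-\varphi_R)(x_i)+\xi_i'\big)\chi(x_i).\tag{4}$$
Suppose that $\chi$ is supported in $\mathbb B(x,2R)$. The integral is bounded by $C\ell R^{\nu-2s+d/2}\|\chi\|_{L^2}\le C\ell\|\chi\|_R$. By Cauchy–Schwarz and (E3), the sum on the right is bounded by $\ell\sqrt N(|\chi|_t+\|\chi\|_R)$. So the right side of (4) is at most $CQ(\|\chi\|_R+|\chi|_t)$.

**Nested cutoffs.** For $j\ge0$, put $h_j=2^{-j}R$. Choose an $h_j$-smooth $w_j:M\to[0,1]$ that equals $1$ on $\mathbb B(x,2R-h_j)$ and is supported in $\mathbb B(x,2R-3h_j/4)$. The supports of $w_j$ and $1-w_{j+1}$ are at distance at least $h_j/4$. Set
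$$v_j=w_jq,\qquad E_j=\|v_j\|_{h_j}+|v_j|_t .$$
By (3),
$$h_j^{-s}\big(\|v_j\|_{L^2}+\|v_{j+1}\|_{L^2}\big)\le C2^{js}Q.\tag{5}$$

Take $\chi=w_jv_j$ in (4). The sum on the left equals $|v_j|_t^2$. The right side is at most $CQE_j$, since $\|\chi\|_R\le\|\chi\|_{h_j}\le C\|v_j\|_{h_j}$.

To treat $\langle q,\chi\rangle_H$, split $q=v_{j+1}+(1-w_{j+1})q$. Since $w_jv_{j+1}=v_j$, Lemma A.1(b) and (5) give
$$\langle v_{j+1},\chi\rangle_H\ge\|v_j\|_H^2-\big(\eta E_{j+1}+C_\eta2^{js}Q\big)E_j .$$
On the support of $w_j$, Lemma A.1(c) and (3) give $|L((1-w_{j+1})q)|\le Ch_j^{-2s}R^\nu Q$. Also $\|\chi\|_{L^1}\le CR^{d/2}h_j^sE_j$. Hence
$$|\langle(1-w_{j+1})q,\chi\rangle_H|\le C2^{js}QE_j .$$
Finally, (5) gives $h_j^{-2s}\|v_j\|_{L^2}^2\le C2^{js}QE_j$. Together these estimates yield
$$E_j^2\le C\big(\eta E_{j+1}+C_\eta2^{js}Q\big)E_j.$$

Choose $\eta$ so that $C\eta=2^{-s-1}$. The number $D=\sup_j2^{-js}E_j$ is finite, because $E_j\le C\|q\|_{h_j}+|q|_t$. It satisfies $D\le D/2+CQ$. Thus $E_0\le CQ$.

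**The value at $x$.** We have $v_0=q$ on $\mathbb B(x,R)$. Since $n_t(x,\rho)\ge\rho^{-2\nu}$, some query $x_i\in\mathbb B(x,\rho)$ has $|q(x_i)|\le\rho^\nu E_0$. Lemma A.1(a) gives $|q(x)-q(x_i)|\le CK^{-\beta}R^\nu E_0$. Therefore
$$|u(x)|\le\ell R^\nu+CK^{-\beta}\big(S+\ell R^\nu\sqrt N\big).$$
Choose $K\ge1$ with $CK^{-\beta}\le1/40$. ∎

### A.6 Proof of Theorem 4.7

The argument is deterministic on $\mathcal E$. Let $x^*$ maximize $f$, and put $\rho_1=\rho_0/(2K)$. For $0<\varepsilon\le a/\ell$, define
$$W=\Delta+\varepsilon,\qquad \rho_-(x)^\nu=\frac{W(x)}{a\ell^2},\qquad\rho_+(x)^\nu=\frac{8\ell W(x)}a .$$
Inequality (2) also holds for $W$. Let $I(t,\varepsilon)$ be the statement that, for all $x$:

- **(U)** $n_t(x,\rho_-(x))\le2\rho_-(x)^{-2\nu}$.
- **(D)** $n_t(x,\rho_+(x))\ge\rho_+(x)^{-2\nu}$ whenever $\rho_+(x)\le\rho_1$.

The statement $I(0,a/\ell)$ holds, because (D) is then vacuous.

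We record two consequences of $I(t,\varepsilon)$. First, (D) at $x^*$ gives $\rho_+(x^*)^\nu\ge\min(\rho_1^\nu,T^{-1/2})$, which equals $T^{-1/2}$ because $T\ge\ell$ is large. Also $\rho_-^\nu\le2\ell^{-3}$. Hence
$$\varepsilon\ge2T^{-1/2},\qquad\rho_{\min}\le\rho_-(x)\le\rho_1\quad\text{for all }x.\tag{6}$$

Second, suppose that $R\le\rho_0$ and $\ell(4R)^\nu\le W(x)/2$. By (2), $W\ge W(x)/4$ on $\mathbb B(x,4R)$. Cover this ball by balls of radius $4^{-1/\nu}\rho_-(x)$ centred in it, and apply (U) at their centres. This gives
$$R^{2\nu}n_t(x,4R)\le C\big(1+R/\rho_-(x)\big)^{2s}.\tag{7}$$

Now assume $I(t,\varepsilon)$ with $t<T$. We prove $I(t+1,\varepsilon')$ for some $0<\varepsilon'\le\varepsilon$.

**Step 1: the error satisfies $|e_t|\le\ell^{-4}W$.** Let $\Theta=\max|e_t|/W$ be attained at $x$.

Suppose first that $\rho_+(x)\le\rho_1$, and put $R=K\rho_+(x)$. Then $\ell(4R)^\nu\le C\ell^2W(x)/a\le W(x)/2$. By (7), $N\le C\ell^{6s/\nu}$. By (2),
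$$\max_y\frac{|e_t(y)|}{(1+|x-y|/R)^\nu}\le\Theta\big(2W(x)+\ell R^\nu\big)\le3\Theta W(x).$$
Lemma 4.6 applies by (D), and gives $\Theta\le\frac3{40}\Theta+C\ell^{2+3s/\nu}/a$.

Suppose instead that $\rho_+(x)>\rho_1$. Since $\Delta\le\ell$, we get $\varepsilon\ge ca/\ell$, so $\rho_-^\nu\ge c\ell^{-3}$ everywhere. Covering $M$ and using (U) gives $t\le C\ell^{6s/\nu}$. Comparing the ridge objective with its value at zero gives $\lambda\|\mu_t\|_H^2\le\sum y_i^2\le4\ell^2t$. Hence $\|e_t\|_\infty\le C\ell^{1+3s/\nu}$.

In both cases $\Theta\le C\ell^{2+3s/\nu}/a$. Since $2+3s/\nu=p-5$, we obtain $\Theta\le\ell^{-4}$.

**Step 2: the algorithm is optimistic.** Define
$$\Lambda=\max(\mu_t+a|r_t|)-f(x^*)=\max(e_t+a|r_t|-\Delta).$$
By (U) and (6), Lemma 4.5 applies at $x^*$ with radius $\rho_-(x^*)$. It gives a point $y$ with
$$a|r_t(y)|\ge\frac{\varepsilon}{2\ell^3}+\frac a{2\ell}|x^*-y|^\nu .$$
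By (2), $\Delta(y)\le\ell|x^*-y|^\nu$. Together with Step 1, this gives
$$\Lambda\ge\frac\varepsilon{2\ell^3}-\frac\varepsilon{\ell^4}+\Big(\frac a{2\ell}-2\ell\Big)|x^*-y|^\nu\ge\frac\varepsilon{4\ell^3}.$$

Put $\varepsilon'=\min(\varepsilon,\Lambda)$, and define $W'$ and $\rho'_\pm$ from $\varepsilon'$. Also put $V=\Delta+\Lambda\ge W'$. We have $W'\ge W/(4\ell^3)$. Step 1 and the definition of $\Lambda$ then give
$$|e_t|\le W'/4,\qquad a|r_t|\le V+|e_t|\le2V.\tag{8}$$

**Step 3: $I(t,\varepsilon')$ holds.** Decreasing $\varepsilon$ preserves (U). For (D) we may assume $\varepsilon'<\varepsilon$, so that $V=W'$.

Suppose that (D) fails at $x$ for $\varepsilon'$, and put $\rho=\rho'_+(x)\le\rho_1$. Since $W'\ge W/(4\ell^3)$, we have $\rho\ge\rho_-(x)\ge\rho_{\min}$. Lemma 4.5, (8) and (2) give a point $y$ with
$$\frac a\ell(\rho+|x-y|)^\nu\le a|r_t(y)|\le4W'(x)+2\ell|x-y|^\nu=\frac a{2\ell}\rho^\nu+2\ell|x-y|^\nu .$$
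This is impossible because $a>4\ell^2$. So $I(t,\varepsilon')$ holds, and (6) and (7) apply to $\varepsilon'$.

**Step 4: the next query preserves the invariant.** Write $x'=x_{t+1}$. By the selection rule, (8) and $\Lambda\ge\varepsilon'\ge2T^{-1/2}$,
$$a|r_t(x')|\ge V(x')-T^{-1/2}-|e_t(x')|\ge V(x')/4.\tag{9}$$

Adding a query preserves (D). Suppose that it violates (U) at some $x$. Then $|x-x'|\le\rho'_-(x)$, and
$$n_t(x,\rho'_-(x))>2\rho'_-(x)^{-2\nu}-1\ge\rho'_-(x)^{-2\nu}.$$
Put $\rho=2\rho'_-(x)$ and $R=K\rho\le\rho_0$. Then $n_t(x',\rho)\ge\rho^{-2\nu}$. By (2), $W'(x)\le4W'(x')$, so
$$R^\nu\le\frac{CW'(x')}{a\ell^2}.$$
In particular $\ell(4R)^\nu\le W'(x')/2$, and (7) gives $R^{2\nu}n_t(x',4R)\le C$. By (8) and (2),
$$\max_y\frac{a|r_t(y)|}{(1+|x'-y|/R)^\nu}\le4V(x')+2\ell R^\nu\le5V(x').$$
Lemma 4.6 now yields
$$a|r_t(x')|\le\frac{V(x')}8+\frac{CV(x')}\ell<\frac{V(x')}4 ,$$
which contradicts (9). This completes the induction.

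**The three claims.** Claim 1 follows from (9). Claim 2 follows from (U) at time $T$, since $W\ge\Delta$.

For claim 3, the set $\{\eta<\Delta\le2\eta\}$ is covered by at most $CZA^{d/\nu}\max(1,\eta^{-z})$ balls of radius $(\eta/A)^{1/\nu}$ centred in that set. By claim 2, each ball contains at most $2A^2/\eta^2$ queries. Put $\eta_0=T^{-1/(z+2)}$ and sum over $\eta=2^j\eta_0$, $j\ge0$:
$$R_T\le T\eta_0+CZA^{2+d/\nu}\eta_0^{-1-z}\le CZA^{2+d/\nu}T^{(z+1)/(z+2)}.\qquad∎$$

### A.7 Proofs of the Corollaries

**Proof of Corollary 5.1.** The objective extends to $H^s(\mathbb R^d)\subset\mathcal C^\nu(\mathbb R^d)$. Composition with $\pi$ is bounded on $C^0$ and on $C^2$, hence on $\mathcal C^\nu$ by real interpolation. Since $\pi$ is onto, the two problems have the same regret. Apply Theorem 4.7. ∎

**Proof of Corollary 5.2.** The angle $\vartheta=2\arcsin(\|x-y\|/\sqrt8)$ is an odd analytic function of the Euclidean distance. Up to smooth terms, the two kernels are $(\sin\vartheta-\vartheta\cos\vartheta)/\pi$ and $(\sin\vartheta-2\vartheta\cos\vartheta)/\pi$. These equal $\|x-y\|^3$ and $\|x-y\|$, respectively, times smooth functions that do not vanish on the diagonal. The Fourier transforms of $\|x\|^3$ and $\|x\|$ on $\mathbb R^d$ are, away from the origin, nonzero multiples of $|\zeta|^{-d-3}$ and $|\zeta|^{-d-1}$. So the integral operators are elliptic pseudodifferential operators of orders $-d-3$ and $-d-1$.

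Each kernel is a non-polynomial power series in $\cos\vartheta$ with nonnegative coefficients. All its coefficients as a series in $x\cdot y$ are therefore positive. A function in the null space is then orthogonal to all polynomials, and so vanishes. Thus each operator is positive and injective. Its inverse is an elliptic pseudodifferential operator $L$ as in Definition 4.1. Both kernels have constant diagonal.

Now let $k_m$ and $\psi_m$ be the output-layer kernel and the initial output at width $m$. By the law of large numbers in $C(M\times M)$, $k_m\to k_{\rm out}$ uniformly. The central limit theorem and the bounds $\mathbb E|\psi_m(x)-\psi_m(y)|^j\le C_j|x-y|^j$ give $\psi_m\to\psi$ in law in $C(M)$. By Skorokhod's theorem, we may couple them so that both converge uniformly almost surely.

Since $\lambda>0$, the acquisition functions then converge uniformly over $M$ and over all data sets with $t\le T$ and $|y_i|\le2\ell$. For large $m$, with probability at least $1-\delta$, they differ by at most $T^{-1/2}/2$. On the intersection of this event with $\mathcal E$, the finite network's queries are valid choices in Algorithm 1. The argument of A.6 applies. ∎

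**Proof of Corollary 5.3.** Let $\mathcal P$ map boundary values to solutions of $\mathcal Nu=0$. It is an isomorphism from $H^{\kappa-1/2}(\partial\Omega)$ onto the constrained RKHS. The induced inner product on $M=\partial\Omega$ is given by
$$L=\sum_{|\alpha|\le\kappa}(\partial^\alpha\mathcal P)^*(\partial^\alpha\mathcal P).$$
Each $\partial^\alpha\mathcal P$ is a Poisson operator, and the adjoint of one Poisson operator composed with another is a classical pseudodifferential operator on the boundary [27]. So $L$ has order $2\kappa-1=2\nu+d$, and it is elliptic by the norm equivalence. The boundary kernel is therefore admissible.

The objective, the prior draw and both fitted models solve the PDE and are continuous on $\overline\Omega$. By the maximum principle, each attains its maximum on $M$. With boundary queries, the algorithm is Mirror-BO for $f|_M$ and the boundary kernel, and it has the same regret. Apply Theorem 4.7. ∎
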